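\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\newcommand{\LS}{\mathcal{L}_{S}}
\newcommand{\eps}{\varepsilon^{\star}}
\newcommand{\dims}{\underline{d}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\tO}{\widetilde{O}}

\title{A Short Proof of Tempered Overfitting for\\ Minimal Nets and Typical Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
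\maketitle

\begin{abstract}
Harel, Hoza, Vardi, Evron, Srebro and Soudry proved that the smallest binary threshold network fitting a noisy sample overfits in a tempered way, and that a random fitting network does too. Their proof depends on a constant-depth network that memorizes a partial Boolean function with essentially one weight per bit of entropy. We give an elementary proof of the memorization theorem and of both overfitting theorems. A random Bloom filter, analyzed with Harris's inequality, takes the place of $k$-wise independent generators and threshold circuits for iterated multiplication. One exponential-moment lemma takes the place of the mutual-information analysis. The size bounds are unchanged, and the depth of the memorizing network drops from $14$ to $12$.
\end{abstract}

\section{Introduction}

A neural network (NN) can fit every label of a noisy training set and still predict well \cite{zhang}. Often its test error is worse than the optimum but well below that of guessing, a behavior that Mallinar et al.~\cite{mallinar} named \emph{tempered} overfitting.

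Harel et al.~\cite{harel} established this behavior for deep threshold networks with binary weights. They considered labels that come from a teacher network and are flipped at rate $\eps$. The learner returns either an interpolating network with the fewest weights or a uniformly random interpolating network. In both cases the limiting error is at most $1-2^{-H(\eps)}$, and it equals $2\eps(1-\eps)$ if the flips are independent of the input.

Most of the difficulty is in a memorization theorem: any $N$ labels, $N_1$ of which are ones, can be stored in a constant-depth network with about $\log\binom{N}{N_1}$ weights. The leading constant must be exactly $1$. The construction in \cite{harel} evaluates a $k$-wise independent generator inside the network. This calls for shallow circuits for finite-field arithmetic \cite{healy}, the theorem of Siu and Roychowdhury on iterated multiplication \cite{siu}, a conversion of integer weights to binary ones, and the fact that limited independence fools conjunctions \cite{even}.

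We show that none of these is needed. The argument only requires a \emph{lower} bound on the probability that a random function fits the labels, and positive correlation gives such a bound as well as independence does. The outputs of a random Bloom filter are positively correlated, and a network can compute them with table lookups and parities.

This paper contributes the following.
\begin{itemize}
\item A proof of the memorization theorem \cite[Theorem 3.1]{harel}, for all $N_1$, with the same bounds on weights and width and with smaller depth (Section~\ref{sec:mem}). Its most advanced tool is Harris's inequality.
\item A proof of both overfitting theorems \cite[Theorems 4.2 and 4.4]{harel}, with error terms at least as good as those proved there, from one short lemma (Section~\ref{sec:tempered}). For independent noise the lemma shows that the error itself, and not only its mean, converges to $2\eps(1-\eps)$.
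\end{itemize}
We keep the overall plan of \cite{harel} and several of its elementary steps, which are listed in Section~\ref{sec:related}. Everything we use from that paper is proved again in the appendices.

\section{Setting}

\paragraph{Notation.}
Logarithms are in base $2$, and $H$ is the binary entropy function. We identify $\{0,1\}^r$ with $\F^r$ and, through binary expansions, with $\{0,\dots,2^r-1\}$. Throughout, $N\ge2$. Implied constants are absolute unless we say otherwise.

\subsection{Model: Binary threshold networks}

\begin{definition}[Binary threshold networks \cite{harel}]
A network of depth $L$ has $d_0$ input bits, followed by layers of widths $\dims=(d_1,\dots,d_L)$ with $d_L=1$. A neuron in layer $l$ maps the output $v$ of layer $l-1$ to $\ind{\gamma\langle \mathbf{w},v\rangle+b>0}$. Its parameters are
\[
\mathbf{w}\in\{0,1\}^{d_{l-1}},\qquad \gamma\in\{-1,0,1\},\qquad b\in\{-d_{l-1}+1,\dots,d_{l-1}\}.
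\]
The network has $w(\dims)=\sum_{l=1}^L d_ld_{l-1}$ weights, $n(\dims)=\sum_{l=1}^Ld_l$ neurons, and width $\dims_{\max}=\max_{l\ge1}d_l$.
\end{definition}

Zero weights count towards $w(\dims)$, so a small network cannot have two adjacent wide layers.

\subsection{Data model: A teacher with flipped labels}

\begin{assumption}[Noisy teacher]
The data follow a distribution $\D$ on $\{0,1\}^{d_0}\times\{0,1\}$. A teacher network $h^\star$ of depth $L^\star$ and widths $\dims^\star$ satisfies $\Prob(Y\ne h^\star(X))=\eps<1/2$. We call the noise \emph{independent} if $Y\oplus h^\star(X)$ and $X$ are independent.
\end{assumption}

Write $w^\star=w(\dims^\star)$ and $n^\star=n(\dims^\star)$. Set $d^\star_l=1$ for $l>L^\star$, and $L_0=\max\{L^\star,12\}+2$.

\subsection{Learning problem: Interpolating the sample}

The training set is $S\sim\D^N$. A hypothesis $h$ has risk $\LD(h)=\Prob(h(X)\ne Y)$ and errs on a fraction $\LS(h)$ of $S$. It \emph{interpolates} $S$ if $\LS(h)=0$. We call $S$ \emph{consistent} if no input occurs in it with both labels. The learning rules below interpolate consistent samples and may return anything on other samples. With $\D_{\max}=\max_x\Prob(X=x)$, a union bound over pairs of examples gives
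\[
\eta\triangleq\Prob(S\text{ is inconsistent})\le \tfrac12N^2\D_{\max}.
\]
If $R$ of the labels in $S$ are flipped, we write $m_S=\log\binom NR$.

\section{Interpolating noisy labels}\label{sec:mem}

To interpolate $S$, a network can run the teacher and remember which labels were flipped. The next theorem bounds the cost of remembering.

\begin{theorem}[Memorizing a partial function]\label{thm:mem}
There is a constant $c_0$ with the following property. Let $f$ be a Boolean function defined on $N$ points of $\{0,1\}^{d_0}$ and equal to $1$ on $N_1$ of them, and let $m=\log\binom N{N_1}$. Some binary threshold network of depth $12$ agrees with $f$ on its domain and has
\begin{enumerate}
\item at most $m+O(m^{3/4}\log^{c_0}N+d_0^2\log N)$ weights;
\item width $O(m^{3/4}\log^{c_0}N+d_0\log N)$.
\end{enumerate}
\end{theorem}

Two more layers that copy the output give the depth-$14$ statement of \cite{harel}. Appendix~\ref{app:mem} has the proofs for this section.

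\paragraph{Proof idea.}
Ignore logarithmic factors and let $k=m^{1/4}$. As in \cite{harel}, split the domain into $m/k$ buckets whose labels carry $k$ bits each. A Bloom filter hashes its input to a few cells of a table and accepts if all of them are on. Take a table of $k^2$ cells and turn them on at random, so that each input is accepted with probability $N_1/N$. The ones of a bucket occupy few cells, and the rejections of its zeros are positively correlated. The filter therefore fits the bucket with probability about $2^{-k}$.

It follows that one random $k$-dimensional space of tables contains a good table for every bucket. The network stores $k$ coordinates per bucket, which takes $m$ weights. It also stores a basis of the space, which takes only $k\cdot k^2=m^{3/4}$ weights.

\medskip
We collect the lower-order terms in the increasing concave function
\[
\Gamma(m)=w^\star+n^\star m^{3/4}\log^{c_0}N+d_0(d_0+n^\star)\log N .
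\]

\begin{corollary}[Interpolating a consistent sample]\label{cor:mem}
Every consistent $S$ is interpolated by a network of depth $L_0$ with at most $m_S+O(\Gamma(m_S))$ weights, whose $l$th layer has width at most $d_l^\star+O(m_S^{3/4}\log^{c_0}N+d_0\log N)$.
\end{corollary}

\section{Tempered overfitting of the two learning rules}\label{sec:tempered}

We now state the generalization results. In both, $c$ is a sufficiently large absolute constant, and limits are taken as $N\to\infty$ with $\eps$ fixed.

\subsection{Min-size interpolators}

\paragraph{Learning rule: Fewest weights.}
Fix a depth $L$. On a consistent $S$, return a depth-$L$ interpolating network with as few weights as possible, breaking ties in any way.

\begin{theorem}[Min-size interpolators are tempered]\label{thm:min}
Let $A$ be this rule, with $L\ge L_0$. The following hold for some $\delta=O\big(\Gamma(NH(\eps))/N\big)$, where the implied constant depends only on $L$.
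\begin{itemize}
\item \textbf{For arbitrary noise,}
\begin{equation}\label{eq:arb}
\E\,\LD(A(S))\le 1-2^{-H(\eps)}+\delta+\eta .
\end{equation}
\item \textbf{For independent noise,}
\begin{equation}\label{eq:ind}
\E\,\big|\LD(A(S))-2\eps(1-\eps)\big|\le(1-2\eps)\sqrt{\delta}+\eta .
\end{equation}
\end{itemize}
If $\eps>0$, $N=\omega\big((n^\star)^4H(\eps)^3\log^cn^\star+d_0^2\log d_0\big)$ and $N=o(\D_{\max}^{-1/2})$, then $\delta$ and $\eta$ are $o(1)$.
\end{theorem}

\subsection{Random interpolators (posterior sampling)}

\paragraph{Learning rule: Posterior sampling.}
Fix a depth $L$ and widths $\dims$. On a consistent $S$, draw uniformly from the parameter settings of this architecture that interpolate $S$.

\begin{theorem}[Random interpolators are tempered]\label{thm:rand}
Let $A$ be this rule, with $L\ge L_0$ and
\begin{equation}\label{eq:width}
d_l\ge d_l^\star+N^{3/4}\log^cN+c\,d_0\log N\qquad(1\le l<L_0).
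\end{equation}
Then \eqref{eq:arb} holds for arbitrary noise, and \eqref{eq:ind} holds for independent noise, with
\[
\delta=O\left(\frac{n(\dims)\log(\dims_{\max}+d_0)}{N}+\frac{\Gamma(NH(\eps))}{N}\right).
\]
If $N=\omega\big((n^\star)^4\log^cn^\star+d_0^2\log d_0\big)$ and $N=o(\D_{\max}^{-1/2})$, then the second summand and $\eta$ are $o(1)$.
\end{theorem}

\subsection{Discussion}

\paragraph{Proof idea.}
By Corollary~\ref{cor:mem}, each rule outputs an interpolator $h$ with probability at most about $2^{m_S}\pi(h)$, for a prior $\pi$ that does not depend on $S$. An Occam argument then gives \eqref{eq:arb}. For \eqref{eq:ind}, suppose that $h$ disagrees with the teacher with probability $\rho$. Then
\[
\E\big[2^{m_S}\ind{\LS(h)=0}\big]=\Prob\big(\mathrm{Bin}(N,\eps)=\mathrm{Bin}(N,\rho)\big)
\]
for two independent binomial variables. This is exponentially small unless $\rho$ is close to $\eps$. The details are in Appendices~\ref{app:gen} and~\ref{app:results}.

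\begin{remark}[Comparison with the original statements]
Theorems~\ref{thm:min} and~\ref{thm:rand} imply, term by term, the explicit bounds proved in \cite[Appendices F.1 and F.2]{harel}. The shorter statements in the main text of \cite{harel} should be read together with those appendices, in three respects.
\begin{enumerate}
\item Theorem 4.4 there displays only the first summand of $\delta$. The other, vanishing terms appear in its Appendix F.2. The term $\eta$ cannot be omitted, since the output on an inconsistent sample is arbitrary.
\item Its width condition is printed for $l<L^\star$, which is vacuous when $L^\star=1$. Its proof needs room in all layers of the memorizing network, as in \eqref{eq:width}.
\item For $\eps=0$, the growth condition in Theorem 4.2 there does not restrict the teacher. Accordingly, its Appendix F.1 derives the $o(1)$ form for $\eps>0$, as we do. The explicit bounds also hold for $\eps=0$.
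\end{enumerate}
\end{remark}

\section{Related work}\label{sec:related}

\paragraph{Tempered overfitting.}
The curves $1-2^{-H(\eps)}$ and $2\eps(1-\eps)$ were obtained for shortest-program interpolation by Manoj and Srebro~\cite{manoj}, who stored the noise in the seed of a biased random function. Their generalization proofs, and those of \cite{harel}, use mutual information. They note that the arbitrary-noise bound also follows from Occam or PAC-Bayes arguments \cite{blumer,mcallester}. Lemma~\ref{lem:gen} takes that standard route, and the binomial identity above extends it to independent noise. Zhu, Ohannessian and Srebro~\cite{zhu} study the overfitting of PAC-Bayes rules along a regularization path.

\paragraph{Circuit complexity and memorization.}
Chashkin~\cite{chashkin} bounded the size of unbounded-depth circuits for partial functions in terms of $\log\binom N{N_1}$. For constant-depth binary threshold networks, the only earlier proof we know is that of \cite{harel}. From it we take the initial linear hash, the buckets of equal cost, the pairwise independent expansion of seeds, the storage of seeds in one dense layer, and the XOR with the teacher. The buckets and the seed expansion go back to Hoza and Zuckerman~\cite{hoza}. What is new here is the function that the seeds describe (Lemma~\ref{lem:bloom}) and its evaluation by lookups.

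\paragraph{Filters and static functions.}
The filter is Bloom's \cite{bloom}, with its table drawn at random instead of filled by insertions. As in the Nisan--Wigderson generator \cite{nw}, different outputs read nearly disjoint sets of cells. Storing a partial function in space close to its entropy is known in data structures as the compressed static function problem. Belazzougui and Venturini~\cite{bv} solve it by choosing a row of a random table for each bucket, and Rosch and Ziegler~\cite{rosch} by searching the seeds of an ideal hash function.

\paragraph{Posterior sampling.}
Buzaglo et al.~\cite{buzaglo} bounded the probability of interpolation from below by embedding a narrow network in a wide one and silencing the other neurons. We use this step as \cite{harel} does. We also count networks by sorting their neurons, as in \cite{harel}. Madhow and Wang~\cite{madhow} extend the embedding argument to ReLU networks with continuous weights.

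\section{Limitations and future work}

The construction is existential and gives no efficient training procedure. We have not tried to minimize its depth. The exponent $3/4$ balances the overhead of $m/k$ buckets against the $k^3$ bits of the stored basis, so a shorter description of the basis would be one way to lower it. The restrictions of \cite{harel} to binary weights and to mostly consistent samples remain.

\begin{thebibliography}{99}\small
\bibitem{alon} N. Alon and J. H. Spencer. \emph{The Probabilistic Method}. Wiley, 4th edition, 2016.
\bibitem{bv} D. Belazzougui and R. Venturini. Compressed static functions with applications. In \emph{SODA}, 2013.
\bibitem{bloom} B. H. Bloom. Space/time trade-offs in hash coding with allowable errors. \emph{Commun. ACM}, 13(7), 1970.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. \emph{Inform. Process. Lett.}, 24(6), 1987.
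\bibitem{buzaglo} G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, and D. Soudry. How uniform random weights induce non-uniform bias: Typical interpolating neural networks generalize with narrow teachers. In \emph{ICML}, 2024.
\bibitem{chashkin} A. V. Chashkin. On the realization of partial Boolean functions (in Russian), 2006. See the account in \cite[Section 5]{harel}.
\bibitem{even} G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veli\v{c}kovi\'{c}. Efficient approximation of product distributions. \emph{Random Structures Algorithms}, 13(1), 1998.
\bibitem{hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, and G. Tur\'an. Threshold circuits of bounded depth. \emph{J. Comput. System Sci.}, 46(2), 1993.
\bibitem{harel} I. Harel, W. M. Hoza, G. Vardi, I. Evron, N. Srebro, and D. Soudry. Provable tempered overfitting of minimal nets and typical nets. In \emph{NeurIPS}, 2024. arXiv:2410.19092.
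\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.}, 56, 1960.
\bibitem{healy} A. Healy and E. Viola. Constant-depth circuits for arithmetic in finite fields of characteristic two. In \emph{STACS}, 2006.
\bibitem{hoza} W. M. Hoza and D. Zuckerman. Simple optimal hitting sets for small-success RL. \emph{SIAM J. Comput.}, 49(4), 2020.
\bibitem{madhow} S. Madhow and Y.-X. Wang. ``Deep lifts'': Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
\bibitem{mallinar} N. Mallinar, J. B. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: Toward a refined taxonomy of overfitting. In \emph{NeurIPS}, 2022.
\bibitem{manoj} N. S. Manoj and N. Srebro. Interpolation learning with minimum description length. arXiv:2302.07263, 2023.
\bibitem{mcallester} D. A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.
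\bibitem{nw} N. Nisan and A. Wigderson. Hardness vs randomness. \emph{J. Comput. System Sci.}, 49(2), 1994.
\bibitem{rosch} D. Rosch and J. Ziegler. Consensus for compressed static functions. arXiv:2609.39557, 2026.
\bibitem{siu} K.-Y. Siu and V. P. Roychowdhury. On optimal depth threshold circuits for multiplication and related problems. \emph{SIAM J. Discrete Math.}, 7(2), 1994.
\bibitem{zhang} C. Zhang, S. Bengio, M. Hardt, B. Recht, and O. Vinyals. Understanding deep learning (still) requires rethinking generalization. \emph{Commun. ACM}, 64(3), 2021.
\bibitem{zhu} X. Zhu, M. I. Ohannessian, and N. Srebro. Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644, 2026.
\end{thebibliography}

\appendix

\section{Preliminaries}

\subsection{Standard inequalities}

We use the usual estimates
\begin{equation}\label{eq:binom}
NH(i/N)-\log(N+1)\le\log\binom Ni\le NH(i/N).
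\end{equation}
Since $H$ is concave and $\Gamma$ is concave and increasing, they give
\begin{equation}\label{eq:mean}
\E\,m_S\le NH(\eps),\qquad \E\,\Gamma(m_S)\le\Gamma(NH(\eps)).
\end{equation}

\begin{lemma}[Harris's inequality \cite{harris}; see {\cite[Chapter 6]{alon}}]\label{lem:harris}
Let $E_1,\dots,E_r$ be events determined by finitely many independent bits. Suppose each is decreasing, that is, it remains true when a bit is changed from $1$ to $0$. Then $\Prob(\bigcap_iE_i)\ge\prod_i\Prob(E_i)$.
\end{lemma}

\subsection{Three gadgets}\label{app:gadgets}

Let $1\le i\le d_{l-1}$. With $(\gamma,b)=(1,1-i)$, a neuron in layer $l$ tests whether at least $i$ neurons of a chosen subset of layer $l-1$ fire. With $(\gamma,b)=(-1,i)$, it computes the negation of that test. With $\gamma=0$ it can compute either constant. Thus an AND, an OR or a copy takes one neuron, and so does its negation. We need three classical gadgets.

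\begin{description}
\item[Parity] (see \cite{hajnal})\textbf{.} The XOR of $r$ bits takes $r$ auxiliary neurons, followed by one neuron in the next layer. If the bits sum to $\Sigma$, use $\ind{\Sigma\ge i}$ for odd $i$ and $\ind{\Sigma<i}$ for even $i$, where $1\le i\le r$. Exactly $\lfloor r/2\rfloor+(\Sigma\bmod2)$ of these fire, so one more threshold gives the XOR.

\item[Blocks.] A \emph{block} is the set of $r$-bit integers with a given prefix. Given the bits of an integer and their negations, one AND tests membership in a block. A single value is a block. Every interval is a disjoint union of at most $2r$ blocks, namely the maximal blocks it contains.

\item[Lookup.] Suppose that among the neurons $e_1,\dots,e_r$ of a layer exactly one, $e_j$, fires. For fixed bits $\lambda_1,\dots,\lambda_r$, the OR of $\{e_i:\lambda_i=1\}$ equals $\lambda_j$. If $y$ is another neuron of that layer, the product $\lambda_jy$ also takes one neuron: test whether at least two of $\{e_i:\lambda_i=1\}\cup\{y\}$ fire.
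\end{description}

\section{A generalization bound}\label{app:gen}

\begin{lemma}\label{lem:gen}
Let $\pi\ge0$ be a fixed function on hypotheses with $\sum_h\pi(h)\le1$, and let $\Delta(S)\ge0$. Suppose that, for all consistent $S$ and all $h$,
\begin{equation}\label{eq:dom}
\Prob(A(S)=h\mid S)\le2^{m_S+\Delta(S)}\,\pi(h)\,\ind{\LS(h)=0}.
\end{equation}
Put $\delta=(1+\E\Delta(S))/N$. Then \eqref{eq:arb} holds, and for independent noise so does \eqref{eq:ind}.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator that $S$ is consistent. Let $\phi(S,h)$ be any function with
\begin{equation}\label{eq:test}
\E_S\big[2^{\phi(S,h)}\ind{\LS(h)=0}\big]\le1\qquad\text{for every fixed }h.
\end{equation}
Summing over $h$ and using \eqref{eq:dom}, we get
$\E\,2^{\chi\cdot(\phi(S,A(S))-m_S-\Delta(S))}\le\eta+\sum_h\pi(h)\le2$.
By Jensen's inequality,
\begin{equation}\label{eq:master}
\E\big[\chi\cdot(\phi(S,A(S))-m_S)\big]\le N\delta .
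\end{equation}
Inconsistent samples contribute at most $\eta$ to the left sides of \eqref{eq:arb} and \eqref{eq:ind}. Two choices of $\phi$ bound the rest.

\emph{Arbitrary noise.} A fixed $h$ interpolates with probability $(1-\LD(h))^N$. So hypotheses of risk $1$ can be ignored, and $\phi=-N\log(1-\LD(h))$ satisfies \eqref{eq:test}. Let $U=\chi\,\LD(A(S))$. By convexity, \eqref{eq:master} and \eqref{eq:mean},
\[
-\log(1-\E U)\le\E[-\log(1-U)]\le H(\eps)+\delta .
\]
Hence $\E U\le1-2^{-H(\eps)-\delta}\le1-2^{-H(\eps)}+\delta$.

\emph{Independent noise.} Let $\rho=\rho(h)=\Prob(h(X)\ne h^\star(X))$. An example is flipped and fitted by $h$ with probability $\eps\rho$. It is unflipped and fitted with probability $(1-\eps)(1-\rho)$. Therefore
\begin{align*}
\E_S\big[2^{m_S}\ind{\LS(h)=0}\big]
&=\sum_{i=0}^N\binom Ni^2(\eps\rho)^i\big((1-\eps)(1-\rho)\big)^{N-i}\\
&\le\Big(\sqrt{\eps}\sqrt{\rho}+\sqrt{1-\rho}\sqrt{1-\eps}\Big)^{2N}\\
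&\le\big((\eps+1-\rho)(\rho+1-\eps)\big)^N=\big(1-(\rho-\eps)^2\big)^N\le2^{-N(\rho-\eps)^2}.
\end{align*}
The second line uses $\sum x_i^2\le(\sum x_i)^2$ for $x_i\ge0$, and the third uses Cauchy--Schwarz. So $\phi=m_S+N(\rho(h)-\eps)^2$ satisfies \eqref{eq:test}, and \eqref{eq:master} gives $\E[\chi\,(\rho(A(S))-\eps)^2]\le\delta$. Finally, $\LD(h)=\eps+(1-2\eps)\rho(h)$, so
\[
\LD(h)-2\eps(1-\eps)=(1-2\eps)(\rho(h)-\eps).
\]
Another application of Cauchy--Schwarz gives \eqref{eq:ind}.
\end{proof}

\section{Memorizing a partial function (proofs for Section~\ref{sec:mem})}\label{app:mem}

If $N_1\in\{0,N\}$, a constant network with one neuron per layer proves Theorem~\ref{thm:mem}. Negating the output neuron exchanges the two labels, so we may assume that $\alpha\triangleq N_1/N$ lies in $[1/N,1/2]$. Then $1\le m\le N$. Set
\[
s=\lceil2\log N\rceil,\qquad k=\lceil m^{1/4}\rceil,\qquad K=k+s .
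\]
Note that $s\le2d_0$ and $2^s\ge N^2\ge N+2$. All matrix products in this appendix are over $\F$.

\subsection{Splitting the domain into buckets}

A uniformly random $C\in\F^{s\times d_0}$ maps two given distinct inputs to the same value with probability $2^{-s}$. As $\binom N22^{-s}<1$, we can fix a $C$ that is injective on the domain of $f$. For $x$ in this domain, call $z=Cx$ a \emph{point} with label $f(x)$.

Give a point the cost $\log\frac1\alpha$ if its label is $1$, and $\log\frac1{1-\alpha}$ if its label is $0$. Each cost is at most $s$, and the total is $NH(\alpha)\le m+s$ by \eqref{eq:binom}. Scan $0,1,\dots,2^s-1$, and end the current interval as soon as the cost of its points reaches $k$. This partitions the range into $T$ intervals, called \emph{buckets} and numbered $0,\dots,T-1$. Every bucket costs at most $K$, and all but the last cost at least $k$. Hence
\begin{equation}\label{eq:T}
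Tk\le m+s+k,\qquad T\le N+1\le2^s-1 .
\end{equation}

\subsection{A random Bloom filter fits a bucket}

Let $M=2^q$ be the least power of two with $M\ge32sK^2$, and let $\tau=\lceil\alpha^{1/s}M\rceil$. A \emph{cell} is a pair $(t,g)$ with $1\le t\le s$ and $g\in\F^q$. A \emph{table} $u$ assigns a value $u_{t,g}\in\F^q$ to every cell. The cell is \emph{on} if $u_{t,g}<\tau$ as an integer, and \emph{off} otherwise. Given hash matrices $G=(G_1,\dots,G_s)$ in $\F^{q\times s}$, the \emph{filter} $(G,u)$ accepts $z$ if its $s$ cells $(t,G_tz)$ are all on. The filter \emph{fits} a bucket if it accepts the bucket's points labeled $1$ and rejects those labeled $0$.

\begin{lemma}[Fitting one bucket]\label{lem:bloom}
For every bucket there is a $G$ such that, for a uniformly random table $u$, the filter $(G,u)$ fits the bucket with probability at least $2^{-K-1}$.
\end{lemma}

\begin{proof}
Let $B_1$ and $B_0$ be the bucket's points labeled $1$ and $0$. Each of the former costs at least $1$, each of the latter costs at least $\alpha$, and the total is at most $K$. So
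\[
|B_1|\le K,\qquad\alpha|B_0|\le K,\qquad\alpha^{|B_1|}(1-\alpha)^{|B_0|}\ge2^{-K}.
\]
The cells are on independently with probability $p=\tau/M$, and $p^s\ge\alpha$.

First fix $G$. Call a cell \emph{reserved} if it is a cell of some point of $B_1$. All reserved cells are on with probability at least $p^{s|B_1|}\ge\alpha^{|B_1|}$. For $z\in B_0$, let $\nu_z\le s$ be the number of its unreserved cells, and let $\beta_z=p^{\nu_z}\in[\alpha,1]$. The event that one of these cells is off has probability $1-\beta_z$ and implies that $z$ is rejected. These events are decreasing, and they depend only on unreserved cells. By Lemma~\ref{lem:harris},
\begin{equation}\label{eq:fit}
\Prob_u(\text{fit})\ge\alpha^{|B_1|}\prod_{z\in B_0}(1-\beta_z)
\ge2^{-K}\prod_{z\in B_0}\Big(1-\frac{\beta_z-\alpha}{1-\alpha}\Big)
\ge2^{-K}\Big(1-2\sum_{z\in B_0}(\beta_z-\alpha)\Big).
\end{equation}
The last step uses $\alpha\le1/2$ and $\prod(1-x_i)\ge1-\sum x_i$ for $x_i\in[0,1]$.

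Now draw $G$ uniformly. For $z\in B_0$, the cell $(t,G_tz)$ is reserved with probability at most $|B_1|/M\le K/M$, independently over $t$. Since $p\le\alpha^{1/s}+1/M$ and $\alpha^{1/s}\ge N^{-1/s}\ge1/2$,
\[
\E\beta_z\le\Big(p+\frac KM\Big)^s\le\alpha\Big(1+\frac{4K}M\Big)^s\le\alpha e^{1/(8K)}\le\alpha+\frac{\alpha}{4K}.
\]
The sum in \eqref{eq:fit} thus has mean at most $\alpha|B_0|/(4K)\le1/4$. Choose a $G$ for which it is at most $1/4$.
\end{proof}

Fix such matrices $G^j=(G^j_1,\dots,G^j_s)$ for each bucket $j$.

\subsection{Describing the tables by short seeds}

Let $a=K+s+1$. Given a matrix $V_{t,g}\in\F^{q\times a}$ for every cell, a \emph{seed} $\sigma\in\F^a$ describes the table $u(\sigma)$ with entries $V_{t,g}\,\sigma$.

\begin{lemma}[One space of tables for all buckets]\label{lem:seed}
There are matrices $V_{t,g}$ and seeds $\sigma^0,\dots,\sigma^{T-1}$ such that $(G^j,u(\sigma^j))$ fits bucket $j$ for every $j$.
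\end{lemma}

\begin{proof}
Draw the matrices uniformly and independently. Two distinct nonzero seeds are linearly independent over $\F$, so the tables $u(\sigma)$ with $\sigma\ne0$ are uniform and pairwise independent. Let $Z_j$ count the nonzero seeds that work for bucket $j$. Then $\operatorname{Var}Z_j\le\E Z_j$. By Lemma~\ref{lem:bloom} and \eqref{eq:T},
\[
\E Z_j\ge(2^a-1)2^{-K-1}>2^s-1\ge T .
\]
Chebyshev's inequality gives $\Prob(Z_j=0)\le1/\E Z_j<1/T$. Take a union bound over $j$.
\end{proof}

\subsection{The network}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
By Lemma~\ref{lem:seed}, the following procedure computes $f(x)$ on the domain of $f$. Let $z=Cx$, and let $j$ be the bucket containing $z$. For $t=1,\dots,s$, put
\[
g_t=G^j_t\,z,\qquad v_t=V_{t,g_t}\,\sigma^j .
\]
Output $1$ if and only if $v_t<\tau$ for all $t$.

The table below implements the procedure with the gadgets of Appendix~\ref{app:gadgets}. A dagger means that the layer also holds the negated bits.

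\begin{center}\small
\begin{tabular}{rlll}
\toprule
Layer&Contents&Gadgets&Width at most\\
\midrule
1&auxiliary neurons for $z$&parity&$sd_0$\\
2&$z^\dagger$&parity&$2s$\\
3&indicators of the blocks of all buckets; $z$&blocks; copy&$2sT+s$\\
4&$j^\dagger$; all products $(G^j_t)_{ri}\,z_i$&lookup; lookup&$2s+qs^2$\\
5&$\ind{j=j'}$ for all $j'<T$; auxiliary neurons for all $g_t$&blocks; parity&$T+qs^2$\\
6&$\sigma^j$; all $g_t^\dagger$&lookup; parity&$a+2qs$\\
7&$\ind{g_t=g}$ for all cells $(t,g)$; $\sigma^j$&blocks; copy&$sM+a$\\
8&all products $(V_{t,g_t})_{ri}\,\sigma^j_i$&lookup&$qsa$\\
9&auxiliary neurons for all $v_t$&parity&$qsa$\\
10&all $v_t^\dagger$&parity&$2qs$\\
11&for each $v_t$, indicators of the blocks of $[0,\tau)$&blocks&$2qs$\\
12&whether at least $s$ neurons of layer 11 fire&&$1$\\
\bottomrule
\end{tabular}
\end{center}

The lookups are valid because exactly one indicator fires in layer 3, exactly one in layer 5, and exactly one for each $t$ in layer 7. The index $j$ fits in $s$ bits by \eqref{eq:T}. Bit $r$ of $g_t$ is the XOR over $i$ of the corresponding products in layer 4, and likewise for $v_t$ and layer 8. In layer 11, one indicator fires for each $t$ with $v_t<\tau$, and no others fire. So the output is correct.

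It remains to count. Let $\tO$ hide fixed powers of $s$. We have $q=O(s)$, $a=k+O(s)$, $M=\tO(k^2)$ and, by \eqref{eq:T}, $T=\tO(k^3)$. Up to such factors, layers $2,\dots,12$ have widths at most
\[
1,\quad k^3,\quad1,\quad k^3,\quad k,\quad k^2,\quad k,\quad k,\quad1,\quad1,\quad1 .
\]
Layer 1 has width at most $sd_0$, and $k^3\le8m^{3/4}$, so the width bound follows.

The first two layers have at most $sd_0^2+2s^2d_0=O(d_0^2\log N)$ weights. Every later layer has $\tO(k^3)$ weights, except for layer 6, which stores the seeds. By \eqref{eq:T}, it has at most
\[
(T+qs^2)(a+2qs)=Tk+\tO(k^3)\le m+\tO(k^3)
\]
weights.
\end{proof}

\subsection{Adding the teacher}

\begin{proof}[Proof of Corollary~\ref{cor:mem}]
Since $S$ is consistent, $f(x)=y\oplus h^\star(x)$ is well defined for $(x,y)\in S$. The quantity $\binom{i+i'}{i}$ is nondecreasing in $i$ and in $i'$, so after removing repeated examples we have $m\le m_S$. Take the network of Theorem~\ref{thm:mem} for $f$, or a constant network if only one input remains. Let $D$ be its width.

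Bring this network and the teacher to depth $L_0-2$ by copying their outputs. Run them side by side with zero weights between them, and apply the parity gadget to the two outputs. Widening a layer only enlarges the range of biases allowed in the next one, so the result is a valid network. It interpolates $S$, and its $l$th layer has width at most $d_l^\star+D$.

The lengthened teacher has at most $n^\star+12$ neurons, and each meets at most $2D$ of the added zero weights. The copies and the parity gadget use $O(L_0)=O(n^\star)$ weights. So we have added $w^\star+O(n^\star D)$ weights to the memorizing network, for a total of at most $m_S+O(\Gamma(m_S))$.
\end{proof}

Copying the output $L-L_0$ times gives any depth $L\ge L_0$, with $L-L_0$ more weights.

\section{Generalization results (proofs for Section~\ref{sec:tempered})}\label{app:results}

For each rule we verify \eqref{eq:dom}. Lemma~\ref{lem:gen} and \eqref{eq:mean} then give \eqref{eq:arb} and \eqref{eq:ind} with the stated $\delta$. The $o(1)$ claims are checked in Appendix~\ref{app:limits}.

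\subsection{Min-size interpolators}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
Constants in this proof may depend on $L$. Let $\mathcal H_w$ be the set of functions whose smallest depth-$L$ network has $w$ weights. Such a network has at most $w^L$ possible width vectors, each with $2^w$ choices of weights. A neuron in layer $l$ has one of $6d_{l-1}$ pairs $(\gamma,b)$. Permuting the neurons of a layer, along with their weights, preserves the function, so we may take these pairs to be sorted. Since $\min\{d_l,d_{l-1}\}\le\sqrt w$, the number of sorted lists for layer $l$ is
\[
\binom{d_l+6d_{l-1}-1}{d_l}\le(7w)^{6\sqrt w}.
\]
Hence $|\mathcal H_w|\le2^{w+O(w^{3/4})}$. For $h\in\mathcal H_w$, set $\pi(h)=1/\big(w(w+1)|\mathcal H_w|\big)$. Then $\sum_h\pi(h)\le1$ and $\log(1/\pi(h))\le w+O(w^{3/4})$.

By Corollary~\ref{cor:mem}, any output $h$ on a consistent $S$ has $w\le m_S+O(\Gamma(m_S))$. As $\Gamma(m_S)\ge\max\{1,m_S^{3/4}\}$, this gives $\log(1/\pi(h))\le m_S+O(\Gamma(m_S))$. So \eqref{eq:dom} holds with $\Delta(S)=O(\Gamma(m_S))$.
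\end{proof}

\subsection{Random interpolators}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Let $\pi$ be the law of the function computed by uniformly random parameters, and let $p_S$ be the probability that this function interpolates $S$. Let $S$ be consistent. By \eqref{eq:width} and $m_S\le N$, the network of Corollary~\ref{cor:mem}, extended to depth $L$, fits inside the architecture $\dims$.

Prescribe its weights, scalars and biases on a fixed set of neurons, and prescribe $\gamma=b=0$ for all other neurons. Those neurons output $0$, so the whole network interpolates $S$ whatever the remaining weights are. Therefore
\[
\log\frac1{p_S}\le m_S+O(\Gamma(m_S))+L+\sum_{l=1}^Ld_l\log(6d_{l-1}).
\]
Now $\Prob(A(S)=h\mid S)=\pi(h)\ind{\LS(h)=0}/p_S$ and $L\le n(\dims)$. So \eqref{eq:dom} holds with
\[
\Delta(S)=O\big(\Gamma(m_S)+n(\dims)\log(\dims_{\max}+d_0)\big).\qedhere
\]
\end{proof}

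\subsection{The lower-order terms vanish}\label{app:limits}

The condition $N=o(\D_{\max}^{-1/2})$ gives $\eta=o(1)$. For fixed $\eps>0$ the factor $H(\eps)^3$ is a positive constant, so in both theorems
\[
N=\omega\big((n^\star)^4\log^cn^\star+d_0^2\log d_0\big).
\]
Take $c\ge4c_0$. Either $n^\star\le N^{1/8}$ or $\log N\le8\log n^\star$, and in both cases $n^\star\log^{c_0}N=o(N^{1/4})$. Likewise, either $d_0\le N^{1/4}$ or $\log N\le4\log d_0$, and in both cases $d_0^2\log N=o(N)$. It follows that $d_0n^\star\log N$ and $w^\star\le n^\star(d_0+n^\star)$ are $o(N)$ too. Thus $\Gamma(NH(\eps))\le\Gamma(N)=o(N)$, which completes the proofs of Theorems~\ref{thm:min} and~\ref{thm:rand}.

\end{document}
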